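# Black-Box Sketching for High-Dimensional Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A sketch of size $m$ reduces the memory of a $d$-dimensional contextual bandit from $O(d^2)$ to $O(md)$. So far, each algorithm and each feedback model has needed its own sketched version and its own analysis. We replace these by a reduction. We first show that Spectral Compensation Frequent Directions (SCFD) maintains the exact covariance matrix of a hidden $m$-dimensional stream, which a nonlinear norm-preserving map produces online. We then feed this stream to an unmodified $m$-dimensional algorithm. For any smooth feedback model, every guarantee that the algorithm has with sufficiently high probability against adaptive contexts carries over. No robustness to misspecification is assumed.

If the sketching error is at most $D\ge1$, the price is $O(D+m\log T)$ in the logarithm of the confidence level and $\tilde O(\sqrt{mDT})$ in the regret. Neither term involves $d$, and the dependence on $D$ is necessary in both. For Thompson sampling, the known bound $\tilde O((Dd)^{3/2}\sqrt T)$ improves to $\tilde O(m\sqrt{(m+D)T})$. On some instances, sketched Thompson sampling has regret $\tilde O(\sqrt T)$ while the exact algorithm has linear regret under every tuning.

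## 1 Introduction

In a contextual bandit with linear scores, the value of an arm depends on the inner product between its context and an unknown parameter. Many algorithms are available, including LinUCB [Abbasi-Yadkori et al., 2011], Thompson sampling [Agrawal and Goyal, 2013] and methods for binary feedback [Faury et al., 2020]. Most store a $d\times d$ matrix, which is expensive in high dimension.

Yu et al. [2017] reduce this cost by a random projection. A fixed projection fails against an environment that knows it, because the contexts can be placed in its kernel. Kuzborskij et al. [2019] instead put Frequent Directions (FD) [Liberty, 2013; Ghashami et al., 2016] inside LinUCB and Thompson sampling. Chen et al. [2020] introduced SCFD and the bandit algorithm CBSCFD, which lowers the exponent of the sketching error in the regret from $3/2$ to $1/2$. Later work covers growing sketches [Wen et al., 2026], federated bandits [Yang et al., 2026a], low-rank clusters [Yang et al., 2026b] and multinomial feedback [He et al., 2026]. These methods modify a particular learner and redo its analysis.

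One step in the analysis of CBSCFD suggests another route. Lemma 1 of Chen et al. [2020] bounds the sum of squared exploration bonuses by $2m\log(1+TL^2/(m\lambda))$. Neither $d$ nor the sketching error appears. This is precisely the elliptical potential bound for a stream in $\mathbb R^m$. We therefore ask:

> Is there an actual $m$-dimensional stream behind SCFD? If so, can an algorithm that knows nothing about sketching be run on it?

Both answers are yes. Our contributions are the following.

- We construct the stream by a map that we call the *fold*. The compensation of SCFD is the smallest eigenvalue of its covariance matrix, and the SCFD bonus is its ordinary LinUCB bonus (Theorem 1).
- We prove that high-probability guarantees transfer through the fold (Theorem 2). This covers Gaussian, logistic, dueling and multinomial-choice feedback. For linear rewards, a variant depends only on the spectrum of the played contexts (Theorem 3).
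- We show that both costs of the sketching error are necessary (Theorem 4).
- We obtain a dimension-free bound for sketched Thompson sampling, and prove that it can beat exact Thompson sampling (Section 4).

The closest work to the fold is online PCA, where each vector is embedded on arrival. The deterministic embeddings of Boutsidis et al. [2015] and Karnin and Liberty [2015] have error terms proportional to the total energy or the top eigenvalue, which can be linear in $T$ even for low-rank data. Those of Bhaskara et al. [2019] and Braverman et al. [2020] are randomized and control the Frobenius error. A bandit reduction must also handle unplayed arms, and a low-dimensional parameter that depends on the learner's future actions. Our change of measure is the standard probability-preservation inequality for Rényi divergence (see, e.g., Mironov [2017]).

## 2 Preliminaries

This section fixes notation, describes the bandit models and recalls SCFD.

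### 2.1 Notation and Definition

We write $\|x\|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$. The smallest eigenvalue of a symmetric matrix $A$ is $\lambda_{\min}(A)$, and its $m$-th largest is $\lambda_m(A)$. The matrix $A_+$ is obtained by setting the negative eigenvalues of $A$ to zero. The notation $\tilde O$ hides logarithmic factors. We assume $m\le d$ and exact real arithmetic.

### 2.2 Problem Setting

An *instance* of dimension $d$ consists of a parameter $\theta_*\in\mathbb R^d$ with $\|\theta_*\|\le S$ and an environment. In round $t\le T$, the environment shows a set $\mathcal A_t$ of at most $K$ arms, their contexts $x_{t,a}$ with $\|x_{t,a}\|\le1$, and a list of allowed *slates*. A slate is a nonempty set of at most $J$ arms. The environment may be randomized. It may depend on earlier contexts, slates and feedback, and on the state of the sketch.

The learner picks a slate $A_t$, whose scores are $u_t=(\langle x_{t,a},\theta_*\rangle)_{a\in A_t}$. It observes $y_t\sim P(\cdot\mid A_t,u_t)$ and earns $f(A_t,u_t)$. The regret is the total payoff of the best allowed slates minus that of the chosen slates.

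We call $(P,f)$ the *model*. It does not refer to the dimension.

**Definition 1.** *A model is $\Gamma$-smooth if $f(A,\cdot)$ is 1-Lipschitz in the maximum norm and, for all score vectors $u,v$ with entries in $[-S,S]$,*
$$\int\left(\frac{dP(\cdot\mid A,u)}{dP(\cdot\mid A,v)}\right)^2dP(\cdot\mid A,v)\le e^{\Gamma\|u-v\|^2}.$$

For an exponential family with log-partition function $\psi$, the left side equals $\exp(\psi(2u-v)-2\psi(u)+\psi(v))$. Thus $\nabla^2\psi\preceq\Gamma I$ suffices. Gaussian noise of variance $\sigma^2$ gives $\Gamma=1/\sigma^2$, and logistic feedback gives $\Gamma=1/4$. Bradley–Terry duels and multinomial-logit choices give $\Gamma=1/2$.

In the *linear model*, $J=1$, the payoff is the score, and $y_t=\langle x_{t,a_t},\theta_*\rangle+\eta_t$. The noise $\eta_t$ is $R$-sub-Gaussian given the past. This model need not be smooth, so we treat it separately.

### 2.3 Spectral Compensation Frequent Directions

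We use SCFD without the doubling buffer, so it shrinks after every input. Start with $G_0=0$ and $\Delta_0=0$. On input $x_s$, set
$$C_s=G_{s-1}+x_sx_s^\top,\qquad \Delta_s=\Delta_{s-1}+\lambda_m(C_s),\qquad G_s=(C_s-\lambda_m(C_s)I)_+ .$$
The regularized covariance is approximated by $\widehat V_s=G_s+(\Delta_s+\lambda)I$. Chen et al. [2020] observed the monotonicity $\widehat V_s\succeq\widehat V_{s-1}$. CBSCFD explores with a bonus proportional to $\|x\|_{\widehat V_s^{-1}}$.

## 3 Main Results

We begin with the fold and build the reduction on it. The regret analysis and the lower bounds follow.

### 3.1 The Stream Behind SCFD

The fold keeps a frame $\Phi\in\mathbb R^{d\times m}$ with orthonormal columns and the covariance matrix $W$ of its own outputs. It reads $m-1$ coordinates of an input linearly. It then writes the length of the remainder into the least used direction of $W$.

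**Algorithm 1: Fold**

Initially $W=0$ and $\Phi$ is any frame. In each state, let $q$ be a unit eigenvector of $W$ for $\lambda_{\min}(W)$, chosen by a fixed rule, and let $\bar\Phi=\Phi(I-qq^\top)$.

- **Embed$(x)$:** put $r=x-\bar\Phi\bar\Phi^\top x$ and return $\pi(x)=\bar\Phi^\top x+\|r\|q$.
- **Insert$(x)$:** put $w=r/\|r\|$, or $w=\Phi q$ if $r=0$, and put $\Phi^x=\bar\Phi+wq^\top$. Replace $(\Phi,W)$ by $(\Phi^x,\ W+\pi(x)\pi(x)^\top)$.

A subscript $s$ denotes the state after inserting $x_1,\dots,x_s$, and $z_s=\pi_{s-1}(x_s)$. Since $\bar\Phi q=0$ and $\bar\Phi^\top w=0$, the matrix $\Phi_s^x$ is again a frame, and
$$x=\Phi_s^x\,\pi_s(x),\qquad \|\pi_s(x)\|=\|x\|. \tag{1}$$

**Theorem 1.** *For every stream and every $s$, the following hold.*

*(a) $\Delta_s=\lambda_{\min}(W_s)$ and $G_s=\Phi_s(W_s-\Delta_sI)\Phi_s^\top$.*

*(b) $\|x\|_{\widehat V_s^{-1}}=\|\pi_s(x)\|_{(W_s+\lambda I)^{-1}}$ for all $x$ and all $\lambda>0$.*

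*(c) For all $\theta\in\mathbb R^d$ and $\vartheta\in\mathbb R^m$,*
$$\sum_{i\le s}\big(\langle x_i,\theta\rangle-\langle z_i,\vartheta\rangle\big)^2=\|\Phi_s^\top\theta-\vartheta\|^2_{W_s-\Delta_sI}+\sum_{i\le s}(\Delta_i-\Delta_{i-1})\|\Phi_i^\top\theta-\vartheta\|^2 .$$
*In particular, this sum is at most $4\Delta_s\|\theta\|^2$ when $\vartheta=\Phi_s^\top\theta$, or when $\vartheta=(\Phi_s^x)^\top\theta$ for any $x$.*

*Proof.* The frames $\Phi_s^x$ and $\Phi_s$ agree on $q_s^\perp$, and $q_s$ lies in the kernel of $W_s-\lambda_{\min}(W_s)I$. Hence
$$(\Phi_s^x-\Phi_s)\,(W_s-\lambda_{\min}(W_s)I)=0. \tag{2}$$

(a) Assume the claim at step $s-1$. By (1) and (2), $C_s=\Phi_s(W_s-\Delta_{s-1}I)\Phi_s^\top$. Therefore $\lambda_m(C_s)=\lambda_{\min}(W_s)-\Delta_{s-1}$, and shrinking by this amount gives the claim at step $s$.

(b) By (a) and (2), $\widehat V_s\Phi_s^x=\Phi_s^x(W_s+\lambda I)$. So $\widehat V_s^{-1}x=\Phi_s^x(W_s+\lambda I)^{-1}\pi_s(x)$. Take the inner product with $x=\Phi_s^x\pi_s(x)$.

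(c) Put $v_i=\Phi_i^\top\theta-\vartheta$. By (1), the $i$-th term on the left is $\langle z_i,v_i\rangle^2$. By (2),
$$\|v_{i-1}\|^2_{W_{i-1}-\Delta_{i-1}I}+\langle z_i,v_i\rangle^2=\|v_i\|^2_{W_i-\Delta_{i-1}I}=\|v_i\|^2_{W_i-\Delta_iI}+(\Delta_i-\Delta_{i-1})\|v_i\|^2 .$$
Summing over $i$ proves the identity. For the stated choices of $\vartheta$, its first term vanishes by (2), and $\|v_i\|\le2\|\theta\|$. □

**Remark 1.** Part (b) explains the lemma of Chen et al. [2020]: for unbuffered SCFD, it is the ordinary potential lemma for $z_1,z_2,\dots$. Part (c) also contains the FD error bound of Ghashami et al. [2016]. Take a subspace $U$ of dimension $k<m$, set $\vartheta=0$, and sum over an orthonormal basis $\theta$ of $U^\perp$. This gives
$$(m-k)\Delta_s\le\sum_{i\le s}\operatorname{dist}(x_i,U)^2. \tag{3}$$

### 3.2 Contextual Bandits via Folding

Let $\mathcal B$ be any algorithm for the given model in dimension $m$. Fix a budget $D\ge1$ for the sketching error, and define the *width*
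$$b_s(x)=\sqrt D\,\|\pi_s(x)\|_{(W_s+DI)^{-1}} .$$

**Algorithm 2: Folded $\mathcal B$**

For $t=1,\dots,T$:

1. Observe the contexts and insert one of largest width.
2. Show $\mathcal B$ the contexts $z_{t,a}=\pi(x_{t,a})$ and the allowed slates.
3. Play the slate $A_t$ chosen by $\mathcal B$, and pass $y_t$ to $\mathcal B$ unchanged.
4. Toss a fair coin. Insert the context of a uniformly random arm, drawn from $A_t$ on heads and from $\mathcal A_t$ on tails.

The wrapper uses $O(md)$ space. An embedding takes $O(md)$ time, as does scoring one arm in CBSCFD. An insertion takes $O(md+m^3)$ time. The cost of $\mathcal B$ does not depend on $d$.

Let $\Delta$ be the final compensation. By (3), for every $k<m$,
$$\Delta\le\frac{2\Lambda_k}{m-k},\qquad\text{where}\quad \Lambda_k=\min_{\dim U=k}\ \sum_{t\le T}\max_{a\in\mathcal A_t}\operatorname{dist}(x_{t,a},U)^2. \tag{4}$$

### 3.3 Regret Analysis

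Fix $\delta\in(0,1)$ and put
$$\iota=m\log(5\sqrt T)+\log\frac2\delta,\qquad h=\log\Big(1+\frac{2T}{mD}\Big),\qquad B=S^2(36D+16\iota).$$

**Theorem 2.** *Consider a $\Gamma$-smooth model, and define $\delta'$ by*
$$\log(1/\delta')=2\iota+\Gamma JB.$$
*For each $\vartheta\in\mathbb R^m$ with $\|\vartheta\|\le S$, let $\mathcal E_\vartheta$ be a property of the transcript of $\mathcal B$. Suppose that it fails with probability at most $\delta'$ on every $m$-dimensional instance with parameter $\vartheta$.*

*Run Algorithm 2 on any $d$-dimensional instance. With probability at least $1-\delta$, either $\Delta>D$, or there is a $\vartheta$ for which $\mathcal E_\vartheta$ holds and*
$$\sum_{t\le T}\max_{a\in\mathcal A_t}\big(\langle x_{t,a},\theta_*\rangle-\langle z_{t,a},\vartheta\rangle\big)^2\le\min\{72S^2mDh,\ KB\}. \tag{5}$$
*In particular, suppose that $\mathcal B$ has regret at most $\mathcal R$ with probability $1-\delta'$ on every $m$-dimensional instance. Then with probability at least $1-\delta$, either $\Delta>D$ or*
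$$\mathrm{Regret}(T)\le\mathcal R+2\sqrt{T\min\{72S^2mDh,\ KB\}} .$$

*Proof sketch.* By Theorem 1(c), some parameter in a fixed net explains the scores of the inserted contexts with total squared error $O(S^2D)$. Step 4 extends this to all played scores. Feedback generated from that parameter is therefore close in Rényi divergence to the true feedback, so a sufficiently rare failure of $\mathcal B$ stays rare. The error on an unplayed arm is at most a constant times $S$ times its width. Step 1 and the monotonicity of SCFD bound the sum of the squared widths. Appendix B gives the full proof.

In the linear model, only the played contexts need to be inserted. We append the width as an extra coordinate and add a matching term to the reward.

**Algorithm 3: Folded $\mathcal B$ for linear rewards** (with a parameter $\sigma>0$)

For $t=1,\dots,T$:

1. Show $\mathcal B$ the contexts $(\pi_{t-1}(x_{t,a}),\,b_{t-1}(x_{t,a}))\in\mathbb R^{m+1}$.
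2. Play the arm chosen by $\mathcal B$, and call its context $x_t$.
3. Pass $\mathcal B$ the reward $y_t+6S\,b_{t-1}(x_t)+\zeta_t$, where $\zeta_t\sim N(0,\sigma^2)$ is independent noise.
4. Insert $x_t$.

**Theorem 3.** *Let $\log(1/\delta')=2\iota+9S^2D/\sigma^2$. Suppose that $\mathcal B$ has regret at most $\mathcal R$ with probability $1-\delta'$ on every $(m+1)$-dimensional linear instance with context norms at most $\sqrt2$, parameter norm at most $7S$, and $\sqrt{R^2+\sigma^2}$-sub-Gaussian noise. Then with probability at least $1-\delta$, Algorithm 3 satisfies either $\Delta_T>D$ or*
$$\mathrm{Regret}(T)\le\mathcal R+3S\sqrt{DT}+6S\sqrt{2mDTh}.$$

With $\sigma^2=S^2D/m$, we get $\log(1/\delta')=\tilde O(m)$. To $\mathcal B$, the whole spectral tail then costs only $S^2D/m$ of extra noise variance.

**Remark 2.** The budget need not be known. Use $D=4,8,16,\dots$, and restart the fold and $\mathcal B$ after any round that ends with compensation above $D-2$. An insertion raises the compensation by at most one, so each phase respects its budget. A phase is a prefix of a full run whose remaining contexts are zero, so the theorems apply to it. There are at most $\log_2(2T+2)$ phases. No budget exceeds $2\bar\Delta+4$, where $\bar\Delta$ is the bound (3) or (4) for the whole run.

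### 3.4 Lower Bounds

**Theorem 4.** *(a) Let $mD\le T$ and $d\ge2T$. Every learner has expected regret at least $\frac S2\sqrt{mDT}$ on some noiseless linear instance in which every sequence of played contexts has $\Delta_T\le D$.*

*(b) Consider the linear model with Gaussian noise of variance $1/\Gamma$. Let $m\ge2$, let $n\ge1$ be an integer with $T\ge4mn$, and put $\delta'=2^me^{-\Gamma S^2n/36}$. Every $m$-dimensional algorithm $\mathcal B$ has a modification $\mathcal B'$ with two properties.*

- *On each $m$-dimensional instance, $\mathcal B'$ behaves as $\mathcal B$ with probability at least $1-\delta'$.*
- *Take any wrapper that embeds contexts online into $\mathbb R^m$ without reading the feedback, and forwards actions and feedback unchanged. Behind it, $\mathcal B'$ has expected regret at least $(\frac12-\delta')\frac{ST}2$ on some instance with $\Lambda_1\le2mn$.*

Part (a) shows that the added regret is optimal up to a logarithmic factor when there are many arms. In part (b), $D=8n$ is a valid budget by (4). So when $\Gamma S^2D\gg m$, no embedding of this kind can avoid a term of order $\Gamma S^2D$ in $\log(1/\delta')$. In particular, a bound on expected regret alone does not transfer.

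### 3.5 Discussion

Table 1 compares earlier bounds with the consequences derived in Section 4.1.

| Feedback | Algorithm | Regret, up to logarithmic factors |
|---|---|---|
| Linear | SOFUL [Kuzborskij et al., 2019] | $(1+\Delta)^{3/2}(m+d\log(1+\Delta))\sqrt T$ |
| Linear | CBSCFD [Chen et al., 2020] | $\sqrt{m(m+\Delta+d\log(1+\Delta))T}$ |
| Linear | Folded LinUCB | $\sqrt{m(m+D)T}$ |
| Linear | Sketched Thompson sampling [Kuzborskij et al., 2019] | $((1+\Delta)d)^{3/2}\sqrt T$ |
| Linear | Folded Thompson sampling | $m\sqrt{(m+D)T}$ |
| Logistic | Folded Logistic-UCB-2 | $\sqrt{m(m+D)T}+\kappa m(m+D)$ |

*Table 1: $R$, $S$ and the regularizers of earlier methods are constants. $\Delta$ is measured along each algorithm's own run, and $D\ge\max\{1,\Delta\}$.*

The term $KB$ in (5) is useful even without spectral decay. The budget $D=\max\{1,2T/m\}$ is always valid, and the added regret is then $\tilde O(\sqrt{KmT}+T\sqrt{K/m})$ against adaptive contexts.

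The reduction is sharpest when $\log(1/\delta)$ is added to the dimension in the bound for $\mathcal B$, as in the examples below. If it multiplies the dimension instead, the transferred bound loses further powers of $m$ and $D$.

## 4 Examples

The examples are analytical; we report no numerical experiments.

### 4.1 Three Black Boxes

Consider a linear instance of dimension $p$ with context norms at most $L$. Let $V_t$ be the covariance matrix with regularizer $L^2$, and let $\hat\vartheta_t$ be the ridge estimate. For a failure probability $\delta'$, put
$$\ell=\log(3/\delta'),\qquad \beta=R\sqrt{2\ell+p\log(1+T/p)}+LS.$$
Abbasi-Yadkori et al. [2011] show that $\|\hat\vartheta_t-\vartheta\|_{V_t}\le\beta$ for all $t\le T$ with probability $1-\delta'/3$. On this event, LinUCB has regret at most $2\beta\sqrt{2pT\log(1+T/p)}$.

Thompson sampling is greedy for $\hat\vartheta_{t-1}+\beta V_{t-1}^{-1/2}g_t$, where $g_t\sim N(0,I)$. By Lemma 4, its regret is $\tilde O(\beta\sqrt{p(p+\ell)T})$, with no powers of $\ell$ hidden.

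Apply Theorem 3 with $\sigma^2=S^2D/m$. Then $p=m+1$, $\ell=\tilde O(m)$ and $\beta=\tilde O(R\sqrt m+S\sqrt D)$.

**Corollary 1.** *With probability at least $1-\delta$, unless $\Delta_T>D$, folded LinUCB has regret $\tilde O(Rm\sqrt T+S\sqrt{mDT})$. In the same sense, folded Thompson sampling has regret $\tilde O(Rm^{3/2}\sqrt T+Sm\sqrt{DT})$.*

For logistic feedback with link $\mu$, let $\kappa=1/\mu'(S)$. With a regularizer of order $p\log T+\ell$, the bound of Faury et al. [2020] for Logistic-UCB-2 is
$$\sqrt{p(p+\ell)T}+\kappa\,p(p+\ell),$$
up to factors polynomial in $S$ and $\log T$. Theorem 2 applies with $p=m$ and $\ell=\tilde O(m+D)$, and gives the last row of Table 1. The constant $\kappa$ is unchanged because the fold preserves the norm bounds on both contexts and parameters.

### 4.2 A Sketch That Beats the Exact Algorithm

Chen et al. [2020] found in experiments that their sketched method outperformed exact LinUCB when $d\approx T$. For Thompson sampling, such a gap can be proved. The instance has exponentially many arms and follows the spirit of the counterexample of Zhang [2022].

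**Proposition 1.** *Let $d\ge T+10T\log(2T)$. There is a linear instance with standard Gaussian noise on which:*

- *exact Thompson sampling has expected regret at least $T/2$, for every regularizer $\lambda>0$ and every scale $\beta>0$;*
- *Thompson sampling inside Algorithm 2 with $m=2$ has regret $O(\sqrt T\log(2T/\delta))$ with probability $1-\delta$.*

*Proof.* Let $\mathcal C$ be a finite set of unit vectors in $e_1^\perp$ with $\max_{c\in\mathcal C}\langle c,v\rangle\ge\|v\|/2$ for all $v\in e_1^\perp$. In every round, the contexts are $e_1$ and $c/\sqrt T$ for $c\in\mathcal C$. Let $\theta_*=e_1$. Then $\Lambda_1\le1$, so $D=2$ is valid. Theorem 2 and Lemma 4 give the second claim.

Suppose that exact Thompson sampling has not yet played $e_1$. The played contexts span a subspace $U\subseteq e_1^\perp$ of dimension below $T$. On $U^\perp$, the sampled parameter equals $\beta\lambda^{-1/2}g_t$. Let $g'$ be the component of $g_t$ orthogonal to both $U$ and $e_1$. The arm $e_1$ can be chosen only if $\langle g_t,e_1\rangle\ge\|g'\|/(2\sqrt T)$. This has probability at most
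$$\mathbb E\,e^{-\|g'\|^2/(8T)}\le\Big(1+\frac1{4T}\Big)^{-(d-T)/2}\le e^{-(d-T)/(10T)}\le\frac1{2T}.$$
So with probability at least $1/2$, the arm $e_1$ is never played and the regret is $T$. □

## 5 Conclusions

SCFD performs exact covariance estimation on a folded stream. A low-dimensional bandit algorithm can run on that stream without modification, at the price of a higher confidence level and an additive regret term. The dependence of both on the sketching error is necessary. We do not know whether every embedding must also pay the term $m\log T$ in the confidence level. The reduction does not cover nonsmooth feedback such as noiseless comparisons.

## References

[Abbasi-Yadkori et al., 2011] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[Abeille and Lazaric, 2017] M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *AISTATS*, 2017.

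[Agrawal and Goyal, 2013] S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

[Bhaskara et al., 2019] A. Bhaskara, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam. Residual based sampling for online low rank approximation. *FOCS*, 2019.

[Boutsidis et al., 2015] C. Boutsidis, D. Garber, Z. Karnin, and E. Liberty. Online principal components analysis. *SODA*, 2015.

[Braverman et al., 2020] V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff, and S. Zhou. Near optimal linear algebra in the online and sliding window models. *FOCS*, 2020.

[Chen et al., 2020] C. Chen, L. Luo, W. Zhang, Y. Yu, and Y. Lian. Efficient and robust high-dimensional linear contextual bandits. *IJCAI*, 2020.

[Faury et al., 2020] L. Faury, M. Abeille, C. Calauzènes, and O. Fercoq. Improved optimistic algorithms for logistic bandits. *ICML*, 2020.

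[Ghashami et al., 2016] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent directions: Simple and deterministic matrix sketching. *SIAM Journal on Computing*, 45(5), 2016.

[He et al., 2026] L. He, Y.-J. Zhang, S. Yang, and L. Zhang. Efficient multinomial logistic bandit via frequent directions. arXiv:2606.11968.

[Karnin and Liberty, 2015] Z. Karnin and E. Liberty. Online PCA with spectral bounds. *COLT*, 2015.

[Kuzborskij et al., 2019] I. Kuzborskij, L. Cella, and N. Cesa-Bianchi. Efficient linear bandits through matrix sketching. *AISTATS*, 2019.

[Liberty, 2013] E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.

[Mironov, 2017] I. Mironov. Rényi differential privacy. *CSF*, 2017.

[Wen et al., 2026] D. Wen, H. Yin, X. Zhang, P. Zhao, L. Zhang, and Z. Wei. Revisiting matrix sketching in linear bandits: Achieving sublinear regret via dyadic block sketching. *ICLR*, 2026.

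[Yang et al., 2026a] H. Yang, H. Xie, X. Liu, and D. Lian. Scaling federated linear contextual bandits via sketching. arXiv:2605.00500.

[Yang et al., 2026b] H. Yang, H. Xie, and D. Lian. Coordinate basis linear bandits with sublinear regret over low-rank clusters. arXiv:2611.25424.

[Yu et al., 2017] X. Yu, M. R. Lyu, and I. King. CBRAP: Contextual bandits with random projection. *AAAI*, 2017.

[Zhang, 2022] T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 4(2), 2022.

## A Proof of Lemmas

Fix a subset $\mathcal N$ of the ball $\{\vartheta\in\mathbb R^m:\|\vartheta\|\le S\}$ that covers the ball within distance $S/\sqrt{2T+1}$. The usual volume argument allows
$$|\mathcal N|\le(1+2\sqrt{2T+1})^m\le(5\sqrt T)^m,\qquad\text{so}\qquad 2|\mathcal N|e^{-\iota}\le\delta .$$

**Lemma 1.** *Suppose that $n\le2T$ vectors of norm at most one are inserted, and that $\Delta_n\le D$. Then*
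$$\sum_{i\le n}b_{i-1}(x_i)^2\le2mDh. \tag{6}$$
*Moreover, some $\vartheta\in\mathcal N$ satisfies*
$$\sum_{i\le n}\big(\langle x_i,\theta_*\rangle-\langle z_i,\vartheta\rangle\big)^2\le9S^2D, \tag{7}$$
$$|\langle x,\theta_*\rangle-\langle\pi_s(x),\vartheta\rangle|\le6S\,b_s(x)\quad\text{for all }0\le s\le n\text{ and }x\in\mathbb R^d. \tag{8}$$

*Proof.* Put $c_i=\|z_i\|^2_{(W_{i-1}+DI)^{-1}}$. Since $D\ge1$, we have $c_i\le1$. Hence
$$\sum_ic_i\le2\sum_i\log(1+c_i)=2\log\det(I+W_n/D)\le2mh,$$
which proves (6).

Let $\vartheta\in\mathcal N$ be closest to $\Phi_n^\top\theta_*$. Theorem 1(c) and the triangle inequality bound the square root of the sum in (7) by $2S\sqrt D+S\sqrt{n/(2T+1)}\le3S\sqrt D$.

For (8), put $\vartheta^x=(\Phi_s^x)^\top\theta_*$. By (1), the error equals $\langle\pi_s(x),\vartheta^x-\vartheta\rangle$. On the first $s$ insertions, the error vector of $\vartheta^x$ has norm at most $2S\sqrt D$ by Theorem 1(c). The error vector of $\vartheta$ has norm at most $3S\sqrt D$ by (7). Hence $\|\vartheta^x-\vartheta\|_{W_s}\le5S\sqrt D$. Also $\|\vartheta^x-\vartheta\|\le2S$, so
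$$\|\vartheta^x-\vartheta\|^2_{W_s+DI}\le29S^2D.$$
The Cauchy–Schwarz inequality gives (8). □

**Lemma 2.** *Let $\mathbb P$ and $\mathbb Q$ be the laws of two $T$-round processes with the same transition rules, except for one draw in each round. Suppose that its conditional laws $P_t$ and $Q_t$ satisfy $\int(dP_t/dQ_t)^2dQ_t\le e^{c_t}$, where $c_t$ is determined before the draw. Then for every event $E$ and constant $C$,*
$$\mathbb P\Big(E\ \text{ and }\ \sum_tc_t\le C\Big)\le\sqrt{\mathbb Q(E)\,e^C}.$$

*Proof.* Let $M_t$ be the product of the first $t$ likelihood ratios. Under $\mathbb Q$, the process $M_t^2\exp(-\sum_{i\le t}c_i)$ is a supermartingale starting at one. Thus $\mathbb E_{\mathbb Q}[M_T^2\mathbf 1\{\sum_tc_t\le C\}]\le e^C$. Apply the Cauchy–Schwarz inequality to $\mathbb E_{\mathbb Q}[\mathbf 1_E\,M_T\mathbf 1\{\sum_tc_t\le C\}]$. □

**Lemma 3.** *Let $Y_1,\dots,Y_T\in[0,1]$ be adapted, with conditional means $\mu_t$. With probability at least $1-e^{-\ell}$, we have $\sum_t\mu_t\le2\sum_tY_t+2\ell$.*

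*Proof.* Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp(\sum_{i\le t}(\mu_i/2-Y_i))$ is a supermartingale. Apply Markov's inequality. □

The next lemma is the known Thompson sampling bound [Agrawal and Goyal, 2013; Abeille and Lazaric, 2017]. We include a proof because we need its dependence on the confidence level.

**Lemma 4.** *In the setting of Section 4.1, with probability at least $1-\delta'$, Thompson sampling has regret at most*
$$(4+\sqrt p)\,\beta\sqrt{T\big(4p\log(1+T/p)+2\ell\big)}+LS\sqrt{2T\ell}.$$

*Proof.* Condition on the past and the current contexts, and suppose that $\|\hat\vartheta_{t-1}-\vartheta\|_{V_{t-1}}\le\beta$. Let $z_t$ be the chosen context and $F^*$ the optimal score. Define
$$F(g)=\max_a\langle z_{t,a},\hat\vartheta_{t-1}+\beta V_{t-1}^{-1/2}g\rangle,\qquad \omega_t^2=\mathbb E\|z_t\|^2_{V_{t-1}^{-1}} .$$
Almost everywhere, $\nabla F=\beta V_{t-1}^{-1/2}z_t$. The Gaussian Poincaré inequality gives $\operatorname{Var}F\le\beta^2\omega_t^2$.

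Considering the optimal arm alone shows that $\Pr(F\ge F^*)\ge\Pr(N(0,1)\ge1)>1/9$. By Chebyshev's inequality, $F^*-\mathbb EF\le3\beta\omega_t$. By the Cauchy–Schwarz inequality, $\mathbb EF-\mathbb E\langle z_t,\vartheta\rangle\le(1+\sqrt p)\beta\omega_t$. The conditional expected regret is therefore at most $(4+\sqrt p)\beta\omega_t$.

Lemma 3 and the determinant argument used for (6) give $\sum_t\omega_t^2\le4p\log(1+T/p)+2\ell$. Each round's regret lies in $[0,2LS]$, so the Azuma–Hoeffding inequality adds $LS\sqrt{2T\ell}$. These two bounds and the confidence bound each fail with probability at most $\delta'/3$. □

## B Proof of Theorems

### B.1 Proof of Theorem 2

Fix $\vartheta\in\mathcal N$, and put $\xi_{t,a}=\langle x_{t,a},\theta_*\rangle-\langle z_{t,a},\vartheta\rangle$. Let $\mathbb P$ be the law of the true run. Define $\mathbb Q_\vartheta$ by running the same environment, wrapper and algorithm, but drawing $y_t$ with the scores $(\langle z_{t,a},\vartheta\rangle)_{a\in A_t}$.

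By (1), $\|z_{t,a}\|\le1$. Under $\mathbb Q_\vartheta$, the environment and the wrapper together form the environment of an exact $m$-dimensional instance with parameter $\vartheta$. So $\mathcal E_\vartheta$ fails with $\mathbb Q_\vartheta$-probability at most $\delta'$. Lemma 2 with $c_t=\Gamma\sum_{a\in A_t}\xi_{t,a}^2$ gives
$$\mathbb P\Big(\mathcal E_\vartheta\text{ fails and }\sum_t\sum_{a\in A_t}\xi_{t,a}^2\le JB\Big)\le\sqrt{\delta'e^{\Gamma JB}}=e^{-\iota}. \tag{9}$$

Let $a_t'$ be the arm inserted in step 4. Apply Lemma 3 to $Y_t=\xi_{t,a_t'}^2/(4S^2)$, conditioning on everything before that step. With $\mathbb P$-probability at least $1-e^{-\iota}$,
$$\frac1{2J}\sum_t\sum_{a\in A_t}\xi_{t,a}^2+\frac1{2K}\sum_t\sum_{a\in\mathcal A_t}\xi_{t,a}^2\le2\sum_t\xi_{t,a_t'}^2+8S^2\iota. \tag{10}$$

By a union bound, with probability at least $1-\delta$, every $\vartheta\in\mathcal N$ avoids the event in (9) and satisfies (10). Assume this, and assume $\Delta\le D$. Take the $\vartheta$ supplied by Lemma 1 for the $2T$ insertions. It depends on the whole run, which the union bound permits.

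The fold does not change between steps 2 and 4, so the folded vector of the insertion in step 4 is exactly $z_{t,a_t'}$. By (7), the right side of (10) is at most $18S^2D+8S^2\iota=B/2$. Therefore
$$\sum_t\sum_{a\in A_t}\xi_{t,a}^2\le JB,\qquad \sum_t\sum_{a\in\mathcal A_t}\xi_{t,a}^2\le KB.$$
The first inequality forces $\mathcal E_\vartheta$ to hold, because the event in (9) does not occur. The second proves the bound $KB$ in (5).

For the other bound, recall that $x_{2t-1}$ is the context inserted in step 1 of round $t$. By Theorem 1(b) with $\lambda=D$ and the monotonicity of $\widehat V_s$, an insertion never increases a width. Hence
$$b_{2t-1}(x_{t,a})\le b_{2t-2}(x_{t,a})\le b_{2t-2}(x_{2t-1})\quad\text{for all }a\in\mathcal A_t .$$
Now (8) and (6) give $\sum_t\max_a\xi_{t,a}^2\le72S^2mDh$, which completes (5).

Finally, let $\mathcal E_\vartheta$ say that the regret computed from the scores $\langle z_{t,a},\vartheta\rangle$ is at most $\mathcal R$. Since $f$ is 1-Lipschitz, the true regret exceeds this regret by at most $2\sum_t\max_a|\xi_{t,a}|$. Apply the Cauchy–Schwarz inequality and (5). □

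### B.2 Proof of Theorem 3

Fix $\vartheta\in\mathcal N$, and put
$$\xi_t=\langle x_t,\theta_*\rangle-\langle z_t,\vartheta\rangle,\qquad \nu_t(x)=\langle\pi_{t-1}(x),\vartheta\rangle+6S\,b_{t-1}(x).$$
Define $\mathbb Q_\vartheta$ by changing only the law of $\zeta_t$, to $N(-\xi_t,\sigma^2)$. The reward passed to $\mathcal B$ is
$$\nu_t(x_t)+\eta_t+(\zeta_t+\xi_t).$$
Under $\mathbb Q_\vartheta$, this is an exact linear model with parameter $(\vartheta,6S)$ and $\sqrt{R^2+\sigma^2}$-sub-Gaussian noise. The parameter has norm at most $7S$. The contexts have norm at most $\sqrt2$, because $b_s(x)\le\|x\|$.

Let $E_\vartheta$ be the event that the regret measured by $\nu_t$ exceeds $\mathcal R$. Then $\mathbb Q_\vartheta(E_\vartheta)\le\delta'$. Lemma 2 with $c_t=\xi_t^2/\sigma^2$ gives
$$\mathbb P\Big(E_\vartheta\text{ and }\sum_t\xi_t^2\le9S^2D\Big)\le e^{-\iota}.$$
With probability at least $1-\delta$, this event occurs for no $\vartheta\in\mathcal N$.

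If also $\Delta_T\le D$, take $\vartheta$ from Lemma 1. By (7), $E_\vartheta$ does not occur. By (8), $\nu_t(x)\ge\langle x,\theta_*\rangle$ for every $x$. Therefore
$$\mathrm{Regret}(T)\le\sum_t\Big(\max_a\nu_t(x_{t,a})-\nu_t(x_t)\Big)+\sum_t\big(|\xi_t|+6S\,b_{t-1}(x_t)\big).$$
The first sum is at most $\mathcal R$. By (7) and (6), the second is at most $3S\sqrt{DT}+6S\sqrt{2mDTh}$. □

### B.3 Proof of Theorem 4

(a) Put $\rho=\sqrt{mD/T}\le1$, and offer the contexts $\rho e_1,\dots,\rho e_{2T}$ in every round. Whatever is played, $\Delta_T\le\operatorname{tr}(W_T)/m=D$. Let $\theta_*=Se_I$, with $I$ uniform on $\{1,\dots,2T\}$. The learner sees only zeros until it plays arm $I$. With probability at least $1/2$ it never does, and its regret is then $S\rho T=S\sqrt{mDT}$.

(b) Divide the first $2mn$ rounds into $2m$ blocks of length $n$. The algorithm $\mathcal B'$ follows $\mathcal B$ and records the block averages $\bar y\in\mathbb R^{2m}$ of the rewards and $\bar Z\in\mathbb R^{2m\times m}$ of the played contexts. If $\operatorname{dist}(\bar y,\operatorname{range}\bar Z)>S/3$, it plays uniformly at random from then on. Otherwise it continues to follow $\mathcal B$.

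Let $\bar\eta$ contain the block averages of the noise. The variable $\Gamma n\|\bar\eta\|^2$ is $\chi^2_{2m}$, and $\mathbb E\,e^{\chi^2_{2m}/4}=2^m$. Hence $\Pr(\|\bar\eta\|>S/3)\le\delta'$. On an $m$-dimensional instance, $\bar y=\bar Z\vartheta+\bar\eta$, which proves the first property.

For the second, let $d=2m$ and draw $\theta_*$ uniformly from the sphere of radius $S$. In block $i$, offer only the context $e_i$. In the remaining rounds, offer $\pm\theta_*/S$. Taking $U=\operatorname{span}(\theta_*)$ shows that $\Lambda_1\le2mn$.

The first $2mn$ actions are forced and the wrapper does not read the feedback, so $\bar Z$ is independent of $\theta_*$. Its range lies in an $m$-dimensional subspace of $\mathbb R^{2m}$. By symmetry,
$$\Pr\big(\operatorname{dist}(\theta_*,\operatorname{range}\bar Z)\ge S/\sqrt2\big)\ge\tfrac12 .$$
Here $\bar y=\theta_*+\bar\eta$, and $S/\sqrt2-S/3>S/3$. So $\mathcal B'$ switches to random play with probability at least $\frac12-\delta'$. It then loses $S$ in expectation in each of at least $T/2$ rounds. Some value of $\theta_*$ attains at least the average regret. □
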